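# Gradient projection with free knots: full order Runge-Kutta approximation under tame control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Control constraints make optimal controls nonsmooth, and Runge-Kutta methods then lose their order unless the folding (junction) points are located. We recover the full order with no assumption on these points. The control set is any closed convex set definable in an o-minimal structure, for instance any convex semialgebraic closed set. The dynamics and their first derivatives in state and control are of class $C^s$, and the optimal control is continuous and satisfies a coercivity condition. For $2\le m<s$, this control is approximated uniformly with error $O(N^{-m})$ by piecewise polynomials of degree $m-1$ with $N$ free knots. For $m>s>1$ and semialgebraic sets, the error is $O(N^{-s})$. With suitable parameters and starting control, a progressively refining gradient projection method attains these errors in $O(N)$ operations, where certain fixed functions determined by the control set are evaluated at unit cost. Both rates are optimal. For general compact convex control sets, no order above one is possible.

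**Keywords:** optimal control, gradient projection method, non-matching Runge-Kutta schemes, free knots, folding points, o-minimal structures, optimal complexity.

## 1. Introduction

Without control constraints, Runge-Kutta discretizations of coercive optimal control problems can have high order (Hager, 2000). With constraints, the optimal control is in general only Lipschitz continuous, because its derivative jumps at the *folding points* where constraints become active or inactive. Dontchev, Hager and Veliov (2000) proved second order convergence when this derivative has bounded variation. The high order estimates of Hager et al. (2019) require smoothness on each mesh interval, so the folding points must be mesh points. The switch detecting schemes of Nurkanović et al. (2024) are analyzed for finitely many switches, and finiteness theorems such as that of Sussmann (1982) need analytic data. Movable mesh points work well in computations (Nita and Kerrigan, 2024). However, we know of no published error bound of arbitrary order that is free of assumptions on the folding points.

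Chryssoverghi (2005) combined gradient projection with non-matching Runge-Kutta schemes, piecewise polynomial controls and progressive refinement. He obtained an error estimate in the unconstrained case and left the constrained case open. He also argued heuristically that the full order can be restored by locating the folding points, if they are finite in number and not nearly tangential.

In this paper we show that neither restriction is needed. Let the data be of class $C^s$, let the convex control set be *tame* (definable in an o-minimal structure), and let the optimal control be continuous and coercive; the precise assumptions are (A1)–(A3) below. Tame sets include polyhedra, second order cones, spectrahedra, compact sets given by finitely many analytic inequalities, and the exponential cone. No constraint qualification or strict complementarity is assumed, and the folding points may accumulate on a set of positive measure. We prove the following.

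- Piecewise polynomials of degree $m-1$ with $N$ free knots approximate the optimal control uniformly with error $O(N^{-m})$ if $m<s$. If $m>s$ and the structure is polynomially bounded, as in the semialgebraic case, the error is $O(N^{-s})$. In the remaining cases every order below $s$ is attained (Theorem 3.1 and Corollary 3.1).
- A gradient projection method that inserts and removes knots attains the same orders with total work $O(N)$, in the cost model of Section 4 (Theorem 4.1). Its parameters must satisfy problem-dependent bounds. Convergence is local in general, and global if the control set is bounded and coercivity is global.
- These orders cannot be improved, and tameness cannot be omitted (Section 5).

Thus, for semialgebraic sets, the constraints have no effect on the order of complexity.

The main idea is that, on a short interval $J$, the optimal control differs from a tame function of bounded complexity by only about $|J|$ times its own polynomial approximation error, plus $|J|^s$. Tame functions are cheap to approximate with free knots, so this estimate can be iterated. The folding points of the optimal control are never counted.

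Several tools are borrowed. Lemma 3.1 is in the spirit of the parametrizations of Yomdin (2008). The passage between free knot approximation and generalized variation is classical (DeVore, 1998). Coarsening as a means of obtaining optimal complexity is due to Cohen, Dahmen and DeVore (2001). A related regularity phenomenon for the single map $\varphi\mapsto|\varphi|$, without dynamics, was studied by Bourdaud and Meyer (1991).

## 2. The continuous optimal control problem

Let $I:=[0,T]$. We minimize $G(w):=g(y_w(T))$, where the state $y_w$, with values in $\mathbb R^p$, solves
$$y'=f(t,y,w),\qquad y(0)=y^0,$$
over the set $W$ of bounded measurable controls with values in $U\subset\mathbb R^q$. Integral costs are included by adding a state component. The adjoint $z_w$ and the $L^2$ gradient are given by
$$z'=-f_y(t,y_w,w)^Tz,\quad z(T)=\nabla g(y_w(T)),\qquad G'(w)=f_u(\cdot,y_w,w)^Tz_w .$$
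We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_J$ for the essential supremum norm on $J$, $\|\cdot\|_\infty:=\|\cdot\|_I$, and $P_U$ for the projection onto $U$.

For real $s>1$, a map is *of class $C^s$* if its derivatives of order $\lceil s\rceil-1$ exist and are locally Hölder continuous with exponent $s-\lceil s\rceil+1$. Its *Taylor polynomial* will always be the one of degree $\lceil s\rceil-1$, whose remainder has order $s$.

We fix an o-minimal structure on the real field and call its sets and maps *definable*. We use the following standard facts (van den Dries and Miller, 1996).

- Sets and maps given by first order formulas in definable ones are definable. This includes derivatives, infima and projections.
- In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- For each $r$, the members of a definable family of functions of one variable are of class $C^r$ outside a bounded number of points.

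The structure is *polynomially bounded* if every definable real function of one variable has at most polynomial growth at $+\infty$. The semialgebraic and the globally subanalytic sets form such structures. Adding the exponential function gives an o-minimal structure that is not polynomially bounded.

We make three assumptions.

**(A1)** $f,f_y,f_u$ are of class $C^s$, $s>1$, and $\nabla g$ is locally Lipschitz.

**(A2)** $U$ is nonempty, closed, convex and definable.

**(A3)** There are a continuous $w^*\in W$ and $\rho,\beta>0$ such that the states exist and are uniformly bounded on $B:=\{w\in L^\infty:\|w-w^*\|_\infty\le\rho\}$, and
$$(G'(w),w-w^*)_2\ge\beta\|w-w^*\|_2^2\qquad\text{for } w\in B\cap W. \tag{2.1}$$

If $g\in C^2$ and $w^*$ is a continuous extremal, then (A3) holds for small $\rho$ under the usual condition that $G''(w^*)$ be $L^2$-coercive on $W-w^*$. Convexity of $G$ is not required.

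Let $y^*,z^*$ correspond to $w^*$, and set $\Gamma(t,u):=f_u(t,y^*(t),u)^Tz^*(t)$. By Gronwall's inequality there is $L$ such that $G'$ is $L$-Lipschitz on $B$ in both $L^2$ and $L^\infty$, the map $\Gamma(t,\cdot)$ is $L$-Lipschitz on the ball $|u-w^*(t)|\le\rho$, and
$$|G'(w)(t)-\Gamma(t,w(t))|\le L\|w-w^*\|_2\qquad\text{for } w\in B. \tag{2.2}$$
Fix $\gamma\ge\gamma_0:=\max(1,L,L^2/\beta)$, and define
$$S(w):=P_U\big(w-G'(w)/\gamma\big),\qquad S_t(u):=P_U\big(u-\Gamma(t,u)/\gamma\big),\qquad \kappa_0:=(1+\beta/\gamma)^{-1/2}.$$

**Proposition 2.1** *(i) For $t\in I$ and $|u-w^*(t)|\le\rho/2$, we have $|S_t(u)-w^*(t)|\le\kappa_0|u-w^*(t)|$.*

*(ii) There are $\kappa<1$ and a norm with $\|\cdot\|_\infty\le\|\cdot\|_*\le c_*\|\cdot\|_\infty$ such that*
$$\|S(w)-w^*\|_*\le\kappa\|w-w^*\|_*\qquad\text{whenever } \|w-w^*\|_\infty\le\rho/2 .$$

*Proof.* In (2.1), take $w=w^*+\varepsilon(v-w^*)$ with $v\in W$, divide by $\varepsilon$ and let $\varepsilon\to0$. This shows that $w^*$ is extremal, so $S_t(w^*(t))=w^*(t)$.

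Next take $w=u$ on an interval of length $\varepsilon$ containing $t$, and $w=w^*$ elsewhere. Dividing (2.1) by $\varepsilon$ and using (2.2), we get
$$\Gamma(t,u)^T(u-w^*(t))\ge\beta|u-w^*(t)|^2 \tag{2.3}$$
for $u\in U$ with $|u-w^*(t)|<\rho$. By continuity this also holds at distance $\rho$.

Let $\|w-w^*\|_\infty\le\rho/2$ and $w^+:=S(w)$. Since $\gamma\ge L$, we have $w^+\in B\cap W$. The projection inequality gives $(w^+-w+G'(w)/\gamma,\;w^+-w^*)_2\le0$. Set $a:=\|w^+-w^*\|_2$ and $b:=\|w^+-w\|_2$. Applying (2.1) at $w^+$, we find
$$a^2+b^2-\|w-w^*\|_2^2+2\beta a^2/\gamma\le2Lab/\gamma\le b^2+L^2a^2/\gamma^2 .$$
Hence $a\le\kappa_0\|w-w^*\|_2$. The same computation in $\mathbb R^q$, with (2.3) in place of (2.1), proves (i).

By (i) and (2.2),
$$\|S(w)-w^*\|_\infty\le\kappa_0\|w-w^*\|_\infty+\|w-w^*\|_2 .$$
So (ii) holds with $\|\cdot\|_*:=\|\cdot\|_\infty+2(1-\kappa_0)^{-1}\|\cdot\|_2$ and $\kappa:=(1+\kappa_0)/2$. ∎

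**Remark.** Suppose that $U$ is compact, that bounded sets of controls give bounded states, and that $G'$ is strongly monotone on $W$. Then the unique minimizer $w^*$ satisfies (2.1) for every $\rho$, and its continuity is automatic. Indeed, (2.3) and extremality hold at Lebesgue points of $w^*$. For two such points $t,t'$ they give
$$\beta|w^*(t')-w^*(t)|\le|\Gamma(t,w^*(t'))-\Gamma(t',w^*(t'))|\le C|t-t'|.$$

## 3. Discretizations

A *partition* is a finite division of $I$ into intervals, called *cells*. For an interval $J$, set
$$E_k(v;J):=\inf\{\|v-\pi\|_J:\ \pi \text{ a vector polynomial of degree}<k\}.$$
This is a seminorm in $v$ and is monotone in $J$. For continuous $v$ it depends continuously on the end points of $J$, as one sees by rescaling $J$ to $[0,1]$.

We fix an integer $m\ge2$ and an *effective order* $\mu$, with $1<\mu\le m$, such that

**(O)** either $\mu<s$, or $\mu=s<m$ and the structure is polynomially bounded.

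In particular, $\mu=m$ is allowed when $s>m$.

**Lemma 3.1** *Let $(a_\lambda)$ be a definable family of vector functions of one variable, and let $r\ge1$. There is $C$ with the following property. Let $a=a_\lambda$ be defined, with $|a|\le b$, on an interval $J$ of length at most $1$, and let $\delta,\varepsilon\in(0,1/2]$. Then $J$ can be divided into*

*(i) at most $C/\delta$ intervals $J'$ with $E_1(a;J')\le\delta b$;*

*(ii) at most $C\delta^{-1/r}\log(1/\varepsilon)$ intervals $J'$, each satisfying $|J'|\le\varepsilon$ or $E_r(a;J')\le\delta b$;*

*(iii) at most $C\delta^{-1/r}\log(1/\delta)$ intervals $J'$ with $E_r(a;J')\le\delta b$, if the structure is polynomially bounded.*

*Proof.* It suffices to treat each component separately and to obtain errors $C\delta b$. Enlarge the family so that it is closed under multiplication by scalars and under translation and reflection of $t$. We may then assume $b=1$.

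Divide $J$ into a bounded number of open intervals on which $a\in C^{r+1}$ and each of $a',a^{(r)},a^{(r+1)}$ has constant sign, possibly zero. On each of them $a$ is monotone, which gives (i).

Let $t$ be at distance $d$ from the boundary of one of these intervals. Since $|a^{(r)}|$ is monotone, it is at least $|a^{(r)}(t)|$ on one side of $t$. An $r$-th difference with step $d/(2r)$ on that side gives $|a^{(r)}(t)|\le(4r/d)^r$. After halving, translating and reflecting, we may therefore work on an interval $(0,\ell)$, $\ell\le1$, on which
$$|a|\le1,\qquad |a^{(r)}(t)|\le Ct^{-r}.$$
On $(t_1,t_2)\subset(0,\ell)$, use a geometric mesh of ratio $1+\delta^{1/r}$. Taylor's formula gives $E_r\le C\delta$ on each of its cells, and the number of cells is at most
$$1+C\delta^{-1/r}\log(t_2/t_1). \tag{3.1}$$
Taking $(t_1,t_2)=(\varepsilon,\ell)$ proves (ii).

For (iii), consider all triples $(a,t_1,t_2)$ with $a$ in the family, $0<t_1<t_2$ and $a\in C^1[t_1,t_2]$. We claim first that
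$$|a(t_2)-a(t_1)|\le C\max_{[t_1,t_2]}|ta'(t)| . \tag{3.2}$$
Otherwise, by scaling, for every $\eta>0$ there are triples with $|a(t_2)-a(t_1)|\ge1$ and $|ta'|\le\eta$. The infimum of $t_2/t_1$ over these triples is a finite definable function of $\eta$. It is at least $e^{1/\eta}$, which contradicts polynomial boundedness.

Next consider the triples with $|a|\le1$ and $|ta'|\ge\delta$ on $[t_1,t_2]$. They satisfy $t_2/t_1\le e^{2/\delta}$. The supremum of these ratios and of $1$ is thus a finite, nonincreasing, definable function of $\delta$. Hence, for some $M$,
$$t_2/t_1\le\delta^{-M}. \tag{3.3}$$

Now divide $(0,\ell)$ into a bounded number of intervals on which either $|ta'|\le\delta$ or $|ta'|\ge\delta$. On those of the first kind, $E_1\le C\delta$ by (3.2). On the others, use (3.1) and (3.3). ∎

We prove the approximation theorem for general nonsmooth differential-algebraic systems. Let $F,\Phi$ be of class $C^s$, and let $R$ be Lipschitz continuous and definable. Let $x\in C^1(I)$ and $v\in C(I)$ be vector functions such that, for all $t\in I$,
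$$x'(t)=F(t,x(t),v(t)),\qquad R(\Phi(t,x(t),v(t)))=0, \tag{3.4}$$
$$|u-v(t)|\le\kappa_1|R(\Phi(t,x(t),u))|\qquad\text{whenever }|u-v(t)|\le\rho_1, \tag{3.5}$$
where $\kappa_1,\rho_1>0$. Taking $u=v(t')$ with $t'$ close to $t$, we get
$$|v(t')-v(t)|\le\kappa_1\big|R(\Phi(t,x(t),v(t')))-R(\Phi(t',x(t'),v(t')))\big|\le C|t-t'| .$$
So $v$ is Lipschitz continuous, with some constant $L_v$.

**Lemma 3.2** *Assume (3.4) and (3.5), and let $r\ge1$. There are $\ell_0\in(0,1]$, $C_0$ and a definable family with the following property. For every interval $J\subset I$ with $|J|\le\ell_0$, there are a polynomial $\pi_J$ of degree $<r$ and a member $a_J$ of the family such that, with $e:=E_r(v;J)$,*
$$\|v-\pi_J\|_J=e,\qquad \sup_J|v-\pi_J-a_J|\le C_0\big(|J|e+|J|^s\big).$$

*Proof.* Let $J=[t_0,t_0+\ell]$, and let $\pi_J$ be a best approximation. Note that $e\le L_v\ell$. Let $\hat F,\hat\Phi$ be the Taylor polynomials of $F,\Phi$ at $(t_0,x(t_0),v(t_0))$. On the unit ball around this point they are bounded and Lipschitz, uniformly in $t_0$. Define
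$$x_0(t):=x(t_0),\qquad x_{j+1}(t):=x(t_0)+\int_{t_0}^t\hat F(t',x_j(t'),\pi_J(t'))\,dt' .$$
For small $\ell_0$ and $j<\lceil s\rceil$, all arguments stay within $O(\ell)$ of the center of the ball. Thus
$$\|x-x_0\|_J\le C\ell,\qquad \|x-x_{j+1}\|_J\le C\ell\big(\|x-x_j\|_J+e+\ell^s\big).$$
Hence $\hat x:=x_{\lceil s\rceil-1}$ satisfies $\|x-\hat x\|_J\le C(\ell e+\ell^s)$.

The function $Q(t,u):=\hat\Phi(t,\hat x(t),u)$ is a polynomial whose degree is bounded in terms of $r$ and $s$. Let $D$ be the closed ball with center $v(t_0)$ and radius $L_v\ell$. For $t\in J$ and $u\in D$,
$$|R(Q(t,u))-R(\Phi(t,x(t),u))|\le\varepsilon:=C(\ell e+\ell^s).$$

Let $u_J(t)$ be the lexicographically least minimizer of $|R(Q(t,\cdot))|$ on $D$. Since $v(t)\in D$, we have $|R(Q(t,u_J(t)))|\le\varepsilon$. Therefore $|R(\Phi(t,x(t),u_J(t)))|\le2\varepsilon$. If $2L_v\ell_0\le\rho_1$, then (3.5) gives $|u_J(t)-v(t)|\le2\kappa_1\varepsilon$.

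Set $a_J:=u_J-\pi_J$. It belongs to one definable family, whose parameters are the coefficients of $Q$ and $\pi_J$ and the center and radius of $D$. ∎

**Theorem 3.1** *Assume (3.4) and (3.5), with $F,\Phi$ of class $C^s$ and $R$ Lipschitz and definable.*

*(i) Let $k$ be an integer, and let $1\le\nu\le k$ and $\nu<s$. There is $C$ such that every partition $\Delta$ satisfies*
$$\sum_{J\in\Delta}E_k(v;J)^{1/\nu}\le C .$$

*(ii) Under (O), there is $C$ such that, for every $h\in(0,1]$, some partition with at most $C/h$ cells satisfies $E_m(v;J)\le h^\mu$ on every cell.*

*Proof.* (i) Choose $r$ so large that $b:=1+\lceil s\rceil/r<s/\nu$. Let $h\le\min(\ell_0,1/2)$, and start from a uniform partition with $O(1/h)$ cells of length at most $h$. On its cells, $E_r(v;J)\le Ch$.

On a cell $J$ with error $e$, the function $a_J$ of Lemma 3.2 is bounded by $C(e+h^s)$. Apply Lemma 3.1(ii) to it, with $\delta=h$ and $\varepsilon=h^s$. This divides $J$ into at most $Ch^{-1/r}\log(1/h)$ intervals $J'$ with
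$$E_r(v;J')\le C(he+h^s).$$
On the intervals of length at most $h^s$, this inequality holds because $v$ is Lipschitz.

After $\lceil s\rceil-1$ such rounds, we have at most $Ch^{-b}$ cells, with error at most $Ch^s$. Taking $h=2^{-j}$ and forming differences of successive approximations, we obtain a uniformly convergent series
$$v=\sum_{j\ge j_0}d_j,\qquad \|d_j\|_\infty\le C2^{-js},$$
where $d_j$ is piecewise polynomial of degree $<r$, with at most $C2^{jb}$ pieces.

Let $d$ be piecewise polynomial of degree $<r$, with $N$ pieces. Fewer than $N$ cells of $\Delta$ contain a knot of $d$ in their interior, and on these $E_k(d;J)\le\|d\|_\infty$. Any other cell $J$ lies in a piece $Z$, and Markov's inequality gives $E_k(d;J)\le C(|J|/|Z|)^k\|d\|_\infty$. Since $k/\nu\ge1$,
$$\sum_{J\in\Delta}E_k(d;J)^{1/\nu}\le CN\|d\|_\infty^{1/\nu}.$$
As $E_k(\cdot\,;J)^{1/\nu}$ is subadditive, the sum in (i) is at most $C\sum_j2^{j(b-s/\nu)}<\infty$.

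(ii) Suppose first that $\mu<s$. From left to right, cut off the longest intervals with $E_m(v;J)\le h^\mu$. Equality holds on all of them except possibly the last. By (i), with $k=m$ and $\nu=\mu$, their number is at most $1+C/h$.

Now let $\mu=s<m$, in a polynomially bounded structure. Use Lemma 3.2 with $r=m$, and let $n(\delta):=C\delta^{-1/m}\log(1/\delta)\ge1$ be the bound of Lemma 3.1(iii) for its family. Since $m>s$, we can fix $\delta$ so small that
$$\theta:=(6\delta)^{1/s}\quad\text{satisfies}\quad n(\delta)\,\theta\le1/2 .$$
Choose $\eta_0\le\ell_0$ with $C_0\eta_0\le\delta$. If $|J|\le\eta_0$, then $|a_J|\le2e+C_0|J|^s$. So $J$ divides into at most $n(\delta)$ intervals $J'$ with
$$E_m(v;J')\le3\delta E_m(v;J)+2C_0|J|^s. \tag{3.6}$$

Set $\eta_j:=\theta^j\eta_0$, and choose $A\ge4C_0$ with $E_m(v;I)\le A\eta_0^s$. Starting from $\Delta_0:=\{I\}$, we construct partitions $\Delta_j$, with $N_j$ cells, on which $E_m\le A\eta_j^s$. Given $\Delta_j$, add the multiples of $\eta_{j+1}$ as knots, and then apply (3.6) on every cell. The new errors are at most
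$$3\delta A\eta_j^s+2C_0\eta_{j+1}^s\le A\eta_{j+1}^s .$$
Moreover $N_{j+1}\le n(\delta)(N_j+T/\eta_{j+1})$, so that
$$N_{j+1}\eta_{j+1}\le\tfrac12N_j\eta_j+n(\delta)T .$$
Hence $N_j\le C/\eta_j$. It remains to take the first $j$ with $A\eta_j^s\le h^s$. ∎

**Corollary 3.1** *Under (A1)–(A3), the conclusions of Theorem 3.1 hold for $v=w^*$.*

*Proof.* Take $x=(y^*,z^*)$, $F=(f,-f_y^Tz)$, $\Phi=(u,\;u-f_u^Tz/\gamma)$ and $R(a,b)=a-P_U(b)$. Then $R(\Phi(t,x(t),u))=u-S_t(u)$. Proposition 2.1(i) gives (3.4) and (3.5), with $\kappa_1=1/(1-\kappa_0)$ and $\rho_1=\rho/2$. ∎

Theorem 3.1 also covers smooth constraints $c(t,y,u)\le0$, which need not be convex or tame.

**Corollary 3.2** *Let $f,c$ and their first derivatives in $(y,u)$ be of class $C^s$, and set $H:=z^Tf+\zeta^Tc$. Let continuous functions $y,z,w,\zeta$ satisfy*
$$y'=f,\qquad z'=-H_y,\qquad H_u=0,\qquad \min(\zeta,-c)=0 .$$
*Suppose that, at every $t$, the $u$-gradients of the active constraints are linearly independent, and that $H_{uu}$ is positive definite on the common null space of those with $\zeta_i>0$. Then the conclusions of Theorem 3.1 hold for $v=(w,\zeta)$, in the semialgebraic structure.*

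*Proof.* Take $\Phi=(H_u,\zeta,c)$ and $R(a,\zeta,c)=(a,\min(\zeta,-c))$. By Robinson (1980), the hypotheses make the system $H_u=0$, $\min(\zeta,-c)=0$ strongly regular at each $t_0$. Thus, for $t$ near $t_0$ and small additive perturbations of $H_u$ and $c$, it has a unique solution near $v(t_0)$. This solution is Lipschitz in the perturbation, uniformly in $t$.

If $(u,\tilde\zeta)$ has residual $(r_1,r_2)$, then $(u,\tilde\zeta-r_2)$ solves such a system, with a perturbation of size $O(|r_1|+|r_2|)$. This gives (3.5) near $t_0$, and on all of $I$ by compactness. ∎

We now discretize the state and adjoint equations. A *discrete control* is a partition together with a polynomial of degree $<m$ on each cell; its values need not lie in $U$. Let $\Pi_J$ denote interpolation at $m$ equidistant points of $J$, including the end points, and let $\Lambda$ be its Lebesgue constant. At jumps we use one-sided values from within $J$. For piecewise continuous $v$,
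$$\|v-\Pi_Jv\|_J\le(1+\Lambda)E_m(v;J). \tag{3.7}$$

Fix an explicit Runge-Kutta scheme of order $m$ with nodes in $[0,1]$. Let $w$ be a discrete control with knots $t_0,\dots,t_N$.

- Compute the states $y_i$ forward, with one step per cell. For $t$ in the $i$-th cell, let $\bar y(t)$ be the result of one step from $(t_{i-1},y_{i-1})$ to $t$.
- Starting from $z_N:=\nabla g(y_N)$, apply the same scheme backward to $z'=-f_y(t,\bar y(t),w(t))^Tz$. Let $\bar z(t)$ be the result of one step from $(t_i,z_i)$ to $t$.
- Define the approximate gradient on each cell $J$ by $D(w):=\Pi_J[f_u(\cdot,\bar y,w)^T\bar z]$.

This is a non-matching scheme of the kind used by Chryssoverghi (2005). It needs a bounded number of evaluations per cell.

The derivatives of our discrete controls will not be uniformly bounded, and the following condition replaces such a bound. Set $\nu_k:=\max(1,k\mu/m)$. A discrete control is *$\tau$-fine* if, on every cell,
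$$|J|\le\tau,\qquad |J|^k\|w^{(k)}\|_J\le\tau^{\nu_k},\quad k=1,\dots,m-1. \tag{3.8}$$

**Theorem 3.2** *Under (A1), (A3) and (O), there are $\tau_0\in(0,1]$ and $C_1$ such that every $\tau$-fine discrete control $w\in B$ with $\tau\le\tau_0$ satisfies*
$$\|\bar y-y_w\|_\infty+\|\bar z-z_w\|_\infty+\|D(w)-G'(w)\|_\infty\le C_1\tau^\mu .$$
*The constant does not depend on the number of cells.*

*Proof.* Consider a cell $J=[a,a+\ell]$. Since $\nu_1=1$, the control varies by at most $\tau$ on $J$. So the exact trajectory, and the stages of any step started from $y_w(a)$, stay within $O(\tau)$ of $(a,y_w(a),w(a))$. Replace $f$ by its Taylor polynomial $\hat f$ at this point. This changes the local solution and the step by $O(\ell\tau^s)$. Call the new local solution $\hat y$.

Set $\vartheta:=\tau^{\mu/m}\ge\tau$ and $\omega:=\ell/\vartheta\le1$, and substitute $t=a+\omega\xi$, $0\le\xi\le\vartheta$. By (3.8), all $\xi$-derivatives of $w$ of positive order are bounded by $1$. The equation becomes
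$$d\hat y/d\xi=\omega\,\phi(\xi,\hat y),$$
where the derivatives of $\phi$ up to order $m$ are uniformly bounded. The scheme is invariant under this substitution.

The $(m+1)$-st derivative of $\hat y$ is $O(\omega)$. So are the $m$-th derivatives of the stage slopes with respect to the step length. Since the scheme has order $m$, Taylor's formula (Hairer, Nørsett and Wanner, 1993, Section II.3) bounds the error of any step of length at most $\vartheta$ by
$$C\omega\vartheta^{m+1}=C\ell\tau^\mu .$$
The original scheme therefore has local error $O(\ell\tau^\mu)$. Each step is Lipschitz in its initial value, with constant $1+C\ell$, on a compact neighborhood of the trajectories. For small $\tau$, induction and the discrete Gronwall inequality give $\|\bar y-y_w\|_\infty\le C\tau^\mu$.

Let $\hat A(t)$ and $\hat B(t)$ be the Taylor polynomials of $f_y$ and $f_u$ at the same point, evaluated at $(t,\hat y(t),w(t))$. Their $\xi$-derivatives up to order $m$ are bounded. Let $\hat z'=-\hat A^T\hat z$, with $\hat z(a+\ell)=z_w(a+\ell)$. The preceding argument gives local error $O(\ell\tau^\mu)$ for this equation. Both $f_y(t,y_w,w)$ and $f_y(t,\bar y,w)$ differ from $\hat A$ by $O(\tau^\mu)$, so the computed adjoint also has local error $O(\ell\tau^\mu)$. Its terminal error is $O(\tau^\mu)$, and hence $\|\bar z-z_w\|_\infty\le C\tau^\mu$.

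Finally, $\hat B^T\hat z$ has a bounded $m$-th $\xi$-derivative, so its interpolation error is $O(\vartheta^m)=O(\tau^\mu)$. It differs by $O(\tau^\mu)$ from both $G'(w)$ and $f_u(\cdot,\bar y,w)^T\bar z$. ∎

## 4. Approximate gradient projection method

The method performs $K$ iterations at each level of accuracy. Each iteration inserts the knots needed to represent the projected control. At the end of the level, superfluous knots are removed.

**Algorithm**

*Step 1.* Choose $\gamma$, positive integers $K,M$, a number $h_1\in(0,1]$ and a discrete control $w_1$. Set $n:=1$.

*Step 2.* Set $\tau:=h_n/M$ and $v_0:=w_n$. For $j=0,\dots,K-1$, do the following.

(a) Divide each cell $J$ of $v_j$ into $n_J$ equal parts, where
$$n_J:=\Big\lceil\max\big(|J|/\tau,\ \max_{1\le k<m}X_k^{1/k}\big)\Big\rceil,\qquad X_k:=|J|^k\|v_j^{(k)}\|_J\,\tau^{-\nu_k}.$$
The control $v_j$ is then $\tau$-fine.

(b) Compute $D(v_j)$, and let $\tilde v_j:=P_U(v_j-D(v_j)/\gamma)$.

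(c) In each cell, from left to right, cut off the longest intervals $J'$ with $E_m(\tilde v_j;J')\le\tau^\mu$. These are the cells of $v_{j+1}$. On each of them set $v_{j+1}:=\Pi_{J'}\tilde v_j$.

*Step 3.* Starting at the first untreated cell of $v_K$, test the unions $Z$ of $1,2,4,\dots$ consecutive cells, truncated at $T$, for
$$\|v_K-\Pi_Zv_K\|_Z\le h_n^\mu .$$
Stop at the first failure or when $T$ is reached; a single cell always passes. Make the last successful $Z$ a cell of $w_{n+1}$, with $w_{n+1}:=\Pi_Zv_K$ on it. Repeat until all cells are treated.

*Step 4.* Set $h_{n+1}:=h_n/2$ and $n:=n+1$, and go to Step 2.

We measure work in the real number model. Each of the following counts as one operation:

- an arithmetic operation, a comparison or a real power;
- an evaluation of $f,f_y,f_u$ or $\nabla g$;
- an evaluation of $P_U$, of the maximum norm of a polynomial of degree $<m$ on an interval, or of the next knot in Step 2(c).

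The functions in the last item are fixed definable functions of finitely many numbers, and they depend only on $U$ and $m$. If $U$ is semialgebraic, quantifier elimination reduces each of them to a bounded number of arithmetic operations, comparisons and real roots of polynomials of bounded degree.

If $U$ is a polyhedron, Step 2(c) has a simpler substitute. The projection is affine on each of finitely many polyhedra, and one cuts where $v_j-D(v_j)/\gamma$ passes from one to another. This represents $\tilde v_j$ exactly, with boundedly many pieces per cell, and the proof below applies unchanged.

Let $N_n$ be the number of cells of $w_n$.

**Theorem 4.1** *Assume (A1)–(A3) and (O), and let $\gamma\ge\gamma_0$. There are positive numbers $K_0,M_0,\bar h,\bar\rho$ with the following property. If $K\ge K_0$, $M\ge M_0$, $h_1\le\bar h$ and $\|w_1-w^*\|_\infty\le\bar\rho$, then for all $n$*
$$\|w_n-w^*\|_\infty\le Ch_n^\mu,\qquad N_n\le C/h_n,$$
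*and the total work needed to compute $w_n$ is at most $C/h_n$. In particular, uniform accuracy $\varepsilon$ is reached with $O(\varepsilon^{-1/\mu})$ operations.*

*The feasible controls $P_Uw_n$, their states, their adjoints and their costs also have errors $O(h_n^\mu)$.*

*If $U$ is bounded and (A3) holds with $\rho\ge2(1+\operatorname{diam}U)$, then every discrete control $w_1\in W$ is allowed.*

*Proof.* (i) *Error estimate.* Take $\bar h\le\tau_0$, and suppose for the moment that all iterates stay within $\rho/2$ of $w^*$. By Theorem 3.2, (3.7) and the nonexpansiveness of $P_U$,
$$\|\tilde v_j-S(v_j)\|_\infty\le C_1\tau^\mu,\qquad \|v_{j+1}-S(v_j)\|_\infty\le C_2\tau^\mu, \tag{4.1}$$
where $C_2:=C_1+1+\Lambda$. Set $e_n:=\|w_n-w^*\|_*$ and $C_3:=c_*C_2/(1-\kappa)$. Proposition 2.1 gives
$$\|v_j-w^*\|_*\le\kappa^je_n+C_3\tau^\mu . \tag{4.2}$$

Let $b_0:=1/(2+2\Lambda)$. Choose $M_0$ and $K_0$ so that
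$$C_3M_0^{-\mu}\le b_0/2,\qquad 2^{\mu+3}c_*\kappa^{K_0}\le b_0/2 .$$
Step 3 changes $v_K$ by at most $h_n^\mu$, so $e_{n+1}\le\kappa^Ke_n+2c_*h_n^\mu$. The numbers $\alpha_n:=e_n/h_n^\mu$ therefore satisfy $\alpha_{n+1}\le\alpha_n/2+2^{\mu+1}c_*$, and hence
$$\alpha_n\le2^{1-n}\alpha_1+2^{\mu+2}c_* . \tag{4.3}$$

By (4.2) and (4.3), each new iterate is within $e_1+(2^{\mu+2}c_*+1)h_1^\mu$ of $w^*$. With $\bar\rho:=\rho/(4c_*)$ and $\bar h$ small, this justifies our provisional assumption by induction.

In the global case, (4.1) and Step 3 show that every iterate is within $(C_2+1)h_1^\mu$ of $W$. For small $\bar h$, it is then within $1+\operatorname{diam}U\le\rho/2$ of $w^*$.

In both cases, all controls of level $n$ satisfy
$$\|v_j-w^*\|_\infty\le Ch_n^\mu . \tag{4.4}$$
By (4.2) and (4.3), there is also $n_0$ such that
$$\|v_K-w^*\|_\infty\le b_0h_n^\mu\qquad\text{for } n\ge n_0 . \tag{4.5}$$

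(ii) *Growth of the mesh in Step 2.* Write $h:=h_n$. From now on, constants may depend on $K$ and $M$. Suppose that $v_j$ has $N$ cells. By Markov's inequality and (4.4),
$$|J|^k\|v_j^{(k)}\|_J\le CE_k(v_j;J)\le C\big(E_k(w^*;J)+h^\mu\big).$$
For $1\le k<m$ we have $1\le\nu_k\le k$ and $\nu_k<\mu\le s$. Hence
$$X_k^{1/k}\le1+X_k^{1/\nu_k}\le C+Ch^{-1}E_k(w^*;J)^{1/\nu_k}.$$
Summing over $J$ and using Theorem 3.1(i) for $w^*$, we see that Step 2(a) produces at most $C(N+1/h)$ cells.

On each of these cells, $\tilde v_j-v_j$ has the form $P_U(\pi_1)-\pi_2$, with polynomials $\pi_1,\pi_2$ of degree $<m$. These functions form one definable family. By (4.1), (4.4) and Proposition 2.1, we have $|\tilde v_j-v_j|\le Ch^\mu=CM^\mu\tau^\mu$. Lemma 3.1(i), with a fixed $\delta$, divides the cell into a bounded number of intervals on which
$$E_m(\tilde v_j;J')\le E_1(\tilde v_j-v_j;J')\le\tau^\mu .$$
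Since $E_m$ is monotone in the interval, the greedy choice in Step 2(c) uses no more intervals than this.

Consequently, the number $N'$ of cells of $v_K$, and the work of Step 2, are both at most
$$C(N_n+1/h_n). \tag{4.6}$$

(iii) *Reduction of the mesh in Step 3.* Let $n\ge n_0$. By Corollary 3.1, there is a partition with $N^*\le C/h$ cells $Z^*$ such that $E_m(w^*;Z^*)\le b_0h^\mu$. If a tested union $Z$ lies in some $Z^*$, then (3.7) and (4.5) give
$$\|v_K-\Pi_Zv_K\|_Z\le(1+\Lambda)\,2b_0h^\mu=h^\mu ,$$
so $Z$ passes the test.

Suppose that $Z^*$ contains $k\ge1$ cells of $v_K$. An accepted union that starts at one of them absorbs more than half of those still untreated. So at most $1+\log_2k\le2\sqrt k$ accepted unions start at these cells. Fewer than $N^*$ cells of $v_K$ lie in no $Z^*$. By the Cauchy-Schwarz inequality,
$$N_{n+1}\le N^*+2\sqrt{N^*N'} .$$
Together with (4.6), this gives
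$$h_{n+1}N_{n+1}\le C+C\sqrt{h_nN_n+1}\qquad\text{for } n\ge n_0 .$$
For $n<n_0$ we use $N_{n+1}\le N'$. Hence the sequence $(h_nN_n)$ is bounded.

Finding an accepted union of $k$ cells takes $O(k)$ operations, because the sizes tested grow geometrically and do not exceed $2k$. Thus level $n$ costs $O(1/h_n)$, and the sum over all earlier levels has the same order.

Finally, $|P_Uw_n-w^*|\le|w_n-w^*|$, and the state, adjoint and cost depend on $w\in B$ in a Lipschitz way. ∎

**Remark.** All constants above depend only on $U$, $T$, the dimensions, $s$, $\mu$, $\beta$, $\rho$, the scheme, the parameters of the Algorithm, $N_1$, and bounds for the data and trajectories. They do not depend on the number, position or transversality of the folding points.

## 5. Examples

Let $T=1$, and consider the problem
$$y'=\tfrac12|w|^2-\varphi(t)^Tw,\qquad y(0)=0,\qquad G(w)=y(1). \tag{5.1}$$
Here $G'(w)=w-\varphi$ and $w^*=P_U\varphi$. For continuous $\varphi$, (A3) holds with $\beta=1$ and any $\rho$.

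a) *Infinitely many folding points.* Let $U=[0,1]$, and fix a Cantor set of positive measure in $I$. In each gap place a smooth, compactly supported function with a simple sign change. Choose the amplitudes so small that the sum $\varphi$ is of class $C^\infty$. Then $w^*$ has a corner in every gap, and no finite mesh contains all the corners. Theorem 4.1 nevertheless gives order $m$ for every $m$.

b) *Optimality of the orders.* Let $U=[-1,1]$. For $\varphi(t)=t^m$, we have $E_m(w^*;J)=2(|J|/4)^m$. So polynomials of degree $<m$ on $N$ cells cannot achieve an error $o(N^{-m})$.

Next, consider any deterministic algorithm that samples the data, or their derivatives, at $N$ points, and run it with $\varphi=0$. Some open time interval of length $1/(N+1)$ contains no sample. It supports a function $\varphi_0$ of $C^s$ norm at most $1$ and height $cN^{-s}$. The algorithm returns the same answer for $\varphi_0$ and $-\varphi_0$, so its error is at least $cN^{-s}$ for one of them. The bound $O(\varepsilon^{-1/s})$, which Theorem 4.1 gives for semialgebraic $U$ and $m>s$, is therefore optimal in the worst case.

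c) *Tameness cannot be omitted.*

**Proposition 5.1** *There is a compact convex set $U\subset\mathbb R^2$ for which problem (5.1), with $\varphi(t)=(t,-1)$, has the following property. For every $m\ge2$ and $\mu>1$, the optimal control cannot be approximated with uniform error $O(N^{-\mu})$ by polynomials of degree $<m$ on $N$ cells.*

*Proof.* Let $\xi$ be any Lipschitz function on $I$ with $\xi(0)=0$ and $1/3\le\xi'\le1/2$. On $[0,\xi(1)]\subset[0,1/2]$ define
$$\chi(x):=\tfrac12+\int_0^x\big(\xi^{-1}(x')-x'\big)\,dx',\qquad \psi:=\sqrt{2\chi}-1 .$$
Then $1/2\le\chi\le3/4$, $0\le\chi'\le1$ and $\chi''\ge1$. So $2\chi\chi''\ge(\chi')^2$, and $\psi$ is convex, with $0\le\psi<1$. Let
$$U:=\{(u_1,u_2):\ 0\le u_1\le\xi(1),\ \psi(u_1)\le u_2\le1\}.$$
For $x=\xi(t)$ we have
$$\varphi(t)-(x,\psi(x))=(1+\psi(x))\,(\psi'(x),-1),$$
which is an outward normal to $U$. Hence the first component of $w^*$ is $\xi$.

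Now divide each interval $[2^{-j},2^{1-j}]$, $j\ge1$, into $n_j:=2^{j^2}$ equal parts, of length $\ell_j$. Let $\xi'$ be alternately $1/3$ and $1/2$ on these parts. At the grid points, $\xi(t)-5t/12$ alternates between two values that differ by $\ell_j/12$. Taking an $m$-th difference shows that $E_m(\xi;J)\ge\ell_j/24$ whenever $J$ contains $m+1$ consecutive grid points.

Every partition with at most $N=\lfloor n_j/(m+2)\rfloor$ cells has such a cell. Since $\ell_j=2^{-j}/n_j=N^{-1-o(1)}$ as $j\to\infty$, the result follows. ∎

## 6. Final comments

Under (A1)–(A3), the loss of order caused by control constraints comes from the choice of the mesh. With free knots the full order is recovered, however irregular the set of folding points is, and a gradient projection method finds such knots at linear cost. This gives the constrained error estimate left open by Chryssoverghi (2005), for a variant of his method with a fixed step and non-nested meshes.

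Some limitations remain. When $s=m$, or when $s<m$ and the structure is not polynomially bounded, we obtain every order below $s$ but not $s$ itself. For the constraints of Corollary 3.2 we have proved only the approximation result. Pure state constraints and bang-bang controls are not covered. The constants have not been optimized, and the method has not been tested numerically.
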